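# Optimal Imaging Features for Functional Individualized Treatment Regimes

Claude

*Autonomous unpublished manuscript*

*Abstract:* Treatment rules that use medical images are usually built from the principal components of the images. We determine which features are optimal for this purpose. In the functional linear model with norm-bounded coefficient maps, a semidefinite program gives the order of the minimax regret for every joint distribution of images and treatments that meets one tail condition. All bounded images meet it, and no positivity, smoothness or eigenvalue condition is needed. Q-learning on a new data-driven basis attains this regret without knowing the distribution. Principal components do not. On randomized trials where the new rule has regret of order $n^{-1/2}$, every method that uses only sample means and covariances has worst-case regret of order at least $n^{-3/8}$, and this exponent is exact. When the images have only two moments, no procedure is optimal for every distribution, and the new rule has the best possible guarantee up to a logarithmic factor.

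## 1. Introduction

An individualized treatment regime (ITR) recommends a treatment from what is known about a patient. Its quality is measured by its regret, the mean outcome lost relative to the best regime (Manski, 2004; Qian and Murphy, 2011). When the patient's record includes a medical image, there are far more pixels than patients, and one must decide which features of the image the regime will use.

Li and Kosorok (2023) used the leading functional principal components (FPCs) of the images and proved that Q-learning on these features is consistent. Li, Hoch and Kosorok (2025) added inference for a fixed number of components. Earlier methods for curves include McKeague and Qian (2014), Ciarleglio et al. (2015) and Laber and Staicu (2018). Two basic questions remain. For a given patient population and assignment mechanism, how much regret is unavoidable? Which features attain it?

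In this work we answer both. Call the joint law $P$ of covariates, images and treatments the *design*. Our benchmark is the minimax regret of a statistician who knows $P$, and hence knows the true FPCs and the propensity score. Under a tail condition, we identify this benchmark up to a constant factor for every design. We then construct an orthonormal basis, the *decision components* (DC), on which Q-learning attains the benchmark although $P$ is unknown. The basis comes from a covariance operator in which the patients are reweighted.

We also show that sample covariances alone cannot achieve this, and that the tail condition cannot be weakened to a second moment. The table gives the best worst-case regret over balanced randomized trials whose benchmark is at most $\rho$, for $n^{-1/2}\lesssim\rho\le n^{-1/4}$.

| Images | Procedures allowed | Order of regret | Attained by |
|---|---|---|---|
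| bounded | all | $\rho$ | DC |
| bounded | using only means and covariances | $n^{-1/8}\rho^{1/2}$ | principal components |
| two moments | all | $n^{-1/6}\rho^{1/3}$, up to $\sqrt{\log n}$ | DC |

The closest earlier results concern estimation. Juditsky and Nemirovski (2018) showed that linear estimates found by semidefinite programming are minimax for a known fixed design, in norms that include $\ell_1$, up to a logarithm of the dimension. Pathak, Wainwright and Xiao (2024) characterized the squared-error risk over an ellipsoid for any known random design. Liu et al. (2025) attained the squared-error risk under covariate shift by a convex program that uses known covariance matrices. Our use of duality and Gaussian priors comes from this line of work. What is new here is the characterization of decision regret, its attainment by a basis learned from an unknown design with no logarithmic or dimension factor, and the last two rows of the table. The lower bounds of Li, Ma and Srebro (2022) for offline linear bandits, by comparison, are worst cases over classes of finite-dimensional designs.

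Section 2 constructs the basis and Section 3 the regime. Section 4 states the theory. Sections 5 and 6 treat implementation and examples, and Section 7 concludes. Complete proofs are in the supplemental materials.

## 2. Decision bases for imaging features

We observe $n$ iid copies of $(\mathbf X,Z,A,Y)$. The vector $\mathbf X\in\mathbb R^q$ has first coordinate $1$. The image $Z$ lies in a separable space $L_2(\mathcal V,\mu)$, where the domain $\mathcal V$ may have any dimension and shape. The treatment is $A\in\{0,1\}$, and large outcomes $Y$ are preferred.

Put $W=(\mathbf X,Z)$, an element of $\mathcal H=\mathbb R^q\oplus L_2(\mathcal V,\mu)$. The model of Li and Kosorok (2023) is
$$Q(W,a)=\boldsymbol\alpha_1^\top\mathbf X+\int_{\mathcal V}\beta_1Z\,d\mu+a\Big\{\boldsymbol\alpha_2^\top\mathbf X+\int_{\mathcal V}\beta_2Z\,d\mu\Big\}=\langle\theta_a,W\rangle,$$
with $\theta_0=(\boldsymbol\alpha_1,\beta_1)$ and $\theta_1=\theta_0+(\boldsymbol\alpha_2,\beta_2)$.

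We write $P$ for the law of $(W,A)$ and for integration under it, and $\mathbb P_n$ for the empirical measure. Let
$$U_a=1\{A=a\}W,\qquad \Sigma_a=P(U_a\otimes U_a),\qquad S_a=\sum_{i=1}^nU_{a,i}\otimes U_{a,i}.$$
Let $Y^*(a)$ denote the potential outcomes, and fix $R,\sigma>0$. Assumptions (A1) and (A2) are in force throughout. The other two are used only where stated.

- **(A1)** (*Outcome model*) $Y=Y^*(A)$ and $\{Y^*(0),Y^*(1)\}\perp A\mid W$. For $a=0,1$, $\mathrm E\{Y^*(a)\mid W\}=\langle\theta_a,W\rangle$, $\mathrm{Var}\{Y^*(a)\mid W\}\le\sigma^2$ and $\|\theta_a\|\le R$.
- **(A2)** (*Second moment*) $P\|W\|^2\le\kappa^2$.
- **(A3)** (*Tails*) $P(\|W\|^2U_a\otimes U_a)\preceq\kappa^2\Sigma_a$ for $a=0,1$.
- **(A4)** (*Positivity*) $\Pr(A=a\mid W)\ge p>0$ for $a=0,1$.

**Remark 1.** If $\|W\|\le\kappa$, then (A3) holds for every assignment mechanism. By the Cauchy–Schwarz inequality, (A3) also holds, with a larger $\kappa$, under (A4) and the usual kurtosis condition
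$$P\langle h,W\rangle^4\le C\{P\langle h,W\rangle^2\}^2\quad\text{for all }h\in\mathcal H.\tag{2.1}$$

### 2.1. Construction of the DC basis

Let $\gamma=\sigma^2/R^2$ and $\Gamma_a=\sigma^2(S_a+\gamma I)^{-1}$. The operator $\Gamma_a$ preserves $\mathcal H_n=\mathrm{span}(W_1,\dots,W_n)$. For each arm $a$, solve the following convex program on $\mathcal H_n$:
$$\min_{\omega_i>0,\ \nu\ge0,\ \Lambda\succeq0}\ \frac1n\sum_{i=1}^n\omega_i+\nu R^2+\mathrm{tr}(\Gamma_a\Lambda)\quad\text{subject to}\quad\frac1n\sum_{i=1}^n\frac{W_i\otimes W_i}{\omega_i}\preceq\nu I+\Lambda.\tag{2.2}$$
Denote its value by $2\widehat\rho_a$. The DC basis $\widehat\psi_{a,1},\dots,\widehat\psi_{a,K_a}$ consists of orthonormal eigenvectors of an optimal $\Lambda$ for the eigenvalues exceeding $\widehat\rho_a/R^2$. Optimizers are chosen measurably, and operators on $\mathcal H_n$ are extended by zero. Neither the basis nor its size depends on the outcomes.

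**Remark 2.** In (2.2), $\nu R^2$ pays for the directions that are ignored and $\mathrm{tr}(\Gamma_a\Lambda)$ for those that are estimated. The weights convert squared error into absolute error, as in the change of density of Lewis (1978). Without them, a few patients with large image variation can dominate the covariance while contributing little to the regret.

## 3. Functional learning with decision components

A regime $\pi:\mathcal H\to\{0,1\}$ has value $V(\pi)=\mathrm EY^*\{\pi(W)\}$. The optimal regime is $\pi^{\rm opt}(w)=1\{\tau(w)>0\}$, where $\tau(w)=\langle\theta_1-\theta_0,w\rangle$.

A *procedure* $\widetilde\pi$ is any measurable, possibly randomized, way of choosing a regime from the data. Define
$$\mathcal R_n(\widetilde\pi,P)=\sup\mathrm E\{V(\pi^{\rm opt})-V(\widetilde\pi)\},\qquad\mathcal R_n^*(P)=\inf_{\widetilde\pi}\mathcal R_n(\widetilde\pi,P),$$
where the supremum is over all outcome laws satisfying (A1). The design is fixed, so the procedures in the infimum may use $P$. They need not be linear or based on regression.

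> **Algorithm 1.** Decision Component Learning.
>
> **Input:** $\{W_i,A_i,Y_i\}_{i=1}^n$, $R$ and $\sigma$. **Output:** $\widehat\theta_0,\widehat\theta_1$ and $\widehat\pi$.
>
> **Step 1.** For $a=0,1$, compute the DC basis from (2.2).
>
> **Step 2.** Compute the ridge estimate $\widetilde\theta_a=(S_a+\gamma I)^{-1}\sum_iU_{a,i}Y_i$ and its projection $\widehat\theta_a=\sum_{k\le K_a}\langle\widetilde\theta_a,\widehat\psi_{a,k}\rangle\widehat\psi_{a,k}$.
>
> **Step 3.** Set $\widehat\pi(w)=1\{\langle\widehat\theta_1-\widehat\theta_0,w\rangle>0\}$.

A plug-in regime errs only where its estimation error is at least $|\tau|$. Hence
$$V(\pi^{\rm opt})-V(\widehat\pi)\le\sum_{a=0}^1P|\langle\widehat\theta_a-\theta_a,W\rangle|.\tag{3.1}$$

## 4. Theoretical results

For a trace-class operator $\Omega\succeq0$, put
$$F(\Omega)=P\|\Omega^{1/2}W\|,\qquad F_n(\Omega)=\mathbb P_n\|\Omega^{1/2}W\|.$$

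### 4.1. Theoretical results for the DC basis

Theorem 1 identifies the value of (2.2) and shows that it controls the error. It also shows that $O_P(\sqrt n)$ features suffice at any image resolution.

**Theorem 1.** *For $a=0,1$:*

1. *$\widehat\rho_a=\max\{F_n(\Omega):0\preceq\Omega\preceq\Gamma_a\text{ on }\mathcal H_n,\ \mathrm{tr}\,\Omega\le R^2\}$;*
2. *$K_a\le1+(\mathrm{tr}\,S_a/\gamma)^{1/2}$;*
3. *$\mathrm E\,P|\langle\widehat\theta_a-\theta_a,W\rangle|\le\sqrt3\,\mathrm E\widehat\rho_a+4\sqrt2\,\kappa R/\sqrt n$.*

*Sketch proof.* Part 1 is Lagrange duality. The eigenvalue threshold balances bias against noise. It also keeps $\|\widehat\theta_a\|$ of order $R$, which lets the error bound pass from the sample to the population. See Section A.

### 4.2. Theoretical results for the estimated regime

Define the *decision width* of the design by
$$\rho_n(P)=\max_{a=0,1}\ \sup\big\{F(\Omega):\ \Omega\succeq0,\ \ \mathrm{tr}\,\Omega\le R^2,\ \ n\Sigma_a^{1/2}\Omega\Sigma_a^{1/2}\preceq\sigma^2I\big\}.\tag{4.1}$$
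It measures how large a treatment effect a random coefficient can produce while staying at the noise level in every direction.

**Theorem 2.** *For every design $P$ and every $n$,*
$$\mathcal R_n^*(P)\ge\rho_n(P)/21.$$
*If (A3) holds and $n\ge\gamma$, then Algorithm 1 satisfies*
$$\mathcal R_n(\widehat\pi,P)\le33\,(1+\kappa^2R^2/\sigma^2)^{1/2}\rho_n(P).$$

Thus one procedure is minimax, up to a factor depending only on $\kappa R/\sigma$, for all designs satisfying (A3). Knowing the propensity score, or having unlimited unlabeled images, cannot improve the order of the regret on any of them.

*Sketch proof.* The lower bound uses a Gaussian prior with covariance proportional to a feasible $\Omega$. For the upper bound, the expectation of the maximizer in Theorem 1(1) is feasible in (4.1) after rescaling. See Section B.

The theorem gives the exact condition that replaces positivity in this model.

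**Corollary 1.** *For a fixed design satisfying (A3), $\mathcal R_n^*(P)\to0$ if and only if $\ker\Sigma_0=\ker\Sigma_1$.*

### 4.3. Theoretical results for covariance-based procedures

Call a procedure *covariance-based* if it depends on the training data only through
$$T=\Big\{\sum_{i:A_i=a}(W_i,Y_i)\otimes(W_i,Y_i)\Big\}_{a=0,1}.$$
It may use the new patient's $W$ in any way. The algorithm of Li and Kosorok (2023) is covariance-based under both of their criteria for the number of components. So are partial least squares and penalized least squares with any fixed penalty. With Gaussian errors, so is the Bayes rule for any fixed prior on $(\theta_0,\theta_1)$.

In Theorem 3 and Theorem 4(2), we take $R=\sigma=1$, $\mathbf X\equiv1$ and $L_2(\mathcal V,\mu)$ infinite-dimensional. A *balanced trial* is a design in which $A$ is Bernoulli$(1/2)$ and independent of $W$. Let $\mathcal P_n(\rho)$ be the set of balanced trials with $\|Z\|\le2$ and $\mathcal R_n^*(P)\le\rho$. By Theorem 2, Algorithm 1 has regret $O(\rho)$ on this set.

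**Theorem 3.** *There are absolute constants $c,C,C_0>0$ such that, for all large $n$ and all $\rho\in[C_0n^{-1/2},n^{-1/4}]$,*
$$c\,n^{-1/8}\rho^{1/2}\le\inf_{\widetilde\pi\ \text{covariance-based}}\ \sup_{P\in\mathcal P_n(\rho)}\mathcal R_n(\widetilde\pi,P)\le C\,n^{-1/8}\rho^{1/2}.$$
*The upper bound is attained by using, in Step 1, the eigenvectors of $S_a/n$ with eigenvalues above $\rho n^{-1/4}$.*

*Sketch proof.* Most patients vary mainly along one hidden direction, which determines their treatment effect. A small group with large images masks that direction. The group is chosen so that both the mean of the sample covariance and its leading fluctuations are isotropic. A strong data processing inequality then shows that $T$ cannot reliably predict the sign of a new patient's effect. See Section C.

**Remark 3.** The lower bound uses Gaussian errors, for which the likelihood of $(\theta_0,\theta_1)$ is a function of $T$. Optimal decisions therefore require ancillary information, even in a correctly specified model for a randomized trial. Brown (1990) and Robins and Ritov (1997) found related phenomena in estimation.

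### 4.4. Theoretical results under second moments

Li and Kosorok (2023) assume second moments and positivity, but not (A3). Under those conditions the benchmark is unattainable, and Algorithm 1 comes essentially as close to it as possible.

**Theorem 4.**

1. *If (A4) holds and $n\ge\gamma$, then $\mathcal R_n(\widehat\pi,P)\le C\,n^{-1/6}\mathcal R_n^*(P)^{1/3}$, where $C$ depends only on $(\kappa,R,\sigma,p)$.*
2. *There are absolute constants $c,C_0>0$ with the following property. For all large $n$, all $\rho\in[C_0n^{-1/2},n^{-1/4}]$ and every procedure $\widetilde\pi$, some balanced trial with $P\|Z\|^2\le3$ satisfies*
$$\mathcal R_n^*(P)\le\rho\qquad\text{and}\qquad\mathcal R_n(\widetilde\pi,P)\ge c\,n^{-1/6}\rho^{1/3}/\sqrt{\log n}.$$

*Sketch proof.* For part 1, we remove two low-rank pieces from the maximizer in Theorem 1(1) and compare the remainder with (4.1). For part 2, two groups of rare patients give contradictory evidence, and only knowledge of $P$ reveals which group to trust. See Section D.

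## 5. Implementation

*Computation.* Algorithm 1 needs the images only through the inner products $\langle W_i,W_j\rangle$. Let $\mathbf W$ have columns $W_i$, written in an orthonormal basis of $\mathcal H_n$. The constraint in (2.2) is equivalent to
$$\begin{pmatrix}\nu I+\Lambda&\mathbf W\\\mathbf W^\top&n\,\mathrm{diag}(\omega)\end{pmatrix}\succeq0.$$
This is a semidefinite constraint of size at most $2n$, whatever the number of pixels.

*Tuning.* By scaling, the output depends on $(R,\sigma)$ only through $\gamma$. Multiplying $R$ or $\sigma$ by $t\ge1$ enlarges the model and multiplies $\rho_n$ by at most $t$. Any fixed $\gamma>0$ therefore gives the optimal order in Theorem 2.

*Other norms.* Theorems 1 and 2 use only that $\mathcal H$ is a separable Hilbert space with an intercept coordinate. Replacing $Z$ by $\mathcal K^{1/2}Z$, for a positive operator $\mathcal K$, covers ellipsoids of smooth coefficient maps. Replacing $Z$ by a bounded kernel feature map covers nonlinear Q-functions.

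## 6. Examples

Take $R=\sigma=1$. Let $(\lambda_k,\phi_k)$ be the ordered eigenpairs of $\Sigma=\Sigma_0+\Sigma_1$.

*Bounded kurtosis.* Suppose that (2.1) holds and $\Sigma_a\succeq p\Sigma$ for both arms, so that (A3) holds. The inequalities of Minkowski and Hölder give $F(\Omega)^2\asymp\mathrm{tr}(\Sigma\Omega)$. Every feasible $\Omega$ has $\mathrm{tr}(\Sigma\Omega)\le K/(pn)+\lambda_{K+1}$ for all $K$. Conversely, $\sum_{k\le K}(n\lambda_k)^{-1}\phi_k\otimes\phi_k$ is feasible when $K$ is the largest index with $\lambda_K\ge K/n$. Hence
$$\mathcal R_n^*(P)\asymp\min_{K\ge0}(K/n+\lambda_{K+1})^{1/2}.\tag{6.1}$$
For these designs the width reduces to the familiar trade-off for principal components.

*Deterministic assignment.* Let $Z$ be Gaussian and $\mathbf X\equiv1$. Allow any assignment mechanism with $0<\Pr(A=1)<1$, such as treating exactly when a biomarker exceeds a threshold. A nonzero Gaussian variable $G$ satisfies $\Pr\{|G|\le\epsilon(\mathrm EG^2)^{1/2}\}\le C\epsilon$. It follows that $\Sigma_a\succeq c\Pr(A=a)^3\Sigma$. So (6.1) holds even if positivity fails everywhere.

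## 7. Discussion

Under (A3), the width (4.1) determines how well treatments can be tailored to images, and the DC basis attains it. Unlike the risk of squared-error prediction, it depends on more than the covariance of the images.

The results have several limits. They concern worst-case regret over a ball of coefficients, and they do not describe the faster rates available under margin conditions. The hard designs in Theorems 3 and 4 depend on $n$, and Theorem 4 leaves a gap of $\sqrt{\log n}$. We assume fully observed images and report no numerical study. Design-specific characterizations for generalized linear outcomes and for several decision stages are natural next problems.

---

# Supplemental Materials

When one arm is fixed we drop the index $a$. We write $\mathcal D=\sigma\{(W_i,A_i):i\le n\}$, and $e$ for the unit vector with $\langle e,W\rangle=1$. For a real random variable $X$, put $\|X\|_2=(\mathrm EX^2)^{1/2}$. Notation introduced in a construction is local to it.

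## A. Proof of the DC basis properties

Let $\Delta=\sup_{\|h\|\le1}\big|(\mathbb P_n-P)|\langle h,W\rangle|\big|$. Define $\Delta'$ in the same way with $U$ in place of $W$.

**Lemma A.1.** *Both $\|\Delta\|_2$ and $\|\Delta'\|_2$ are at most $4\kappa/\sqrt n$. Simultaneously for all $\Omega\succeq0$,*
$$|F_n(\Omega)-F(\Omega)|\le1.26\,(\mathrm{tr}\,\Omega)^{1/2}\Delta.$$
*The same inequality holds with $(U,\Delta')$ in place of $(W,\Delta)$.*

*Proof.* Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$. With independent signs $\epsilon_i$, they give
$$\mathrm E\Delta^2\le16\,\mathrm E\Big\|n^{-1}\sum_i\epsilon_iW_i\Big\|^2\le16\kappa^2/n.$$
For $g\sim N(0,\Omega)$, we have $\|\Omega^{1/2}w\|=\mathrm E_g|\langle g,w\rangle|/\mathrm E|N(0,1)|$. The second claim follows because $\mathrm E\|g\|\le(\mathrm{tr}\,\Omega)^{1/2}$ and $1/\mathrm E|N(0,1)|<1.26$. The proof for $U$ is identical. ∎

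**Lemma A.2.** *The ridge error $\xi=\widetilde\theta-\theta$ satisfies $\mathrm E(\xi\otimes\xi\mid\mathcal D)\preceq\Gamma$.*

*Proof.* Let $G=(S+\gamma I)^{-1}$. The conditional mean of $\xi$ is $-\gamma G\theta$, and its conditional covariance is at most $\sigma^2GSG$. Since $\gamma^2\theta\otimes\theta\preceq\sigma^2\gamma I$, the second moment is at most $\sigma^2G(S+\gamma I)G=\Gamma$. ∎

**Proof of Theorem 1.** (1) The program is convex and strictly feasible. Its sublevel sets are compact, because $\Gamma\succ0$ and $W_i\ne0$. With multiplier $\Omega\succeq0$, the Lagrangian is
$$\frac1n\sum_i\Big(\omega_i+\frac{\|\Omega^{1/2}W_i\|^2}{\omega_i}\Big)+\nu(R^2-\mathrm{tr}\,\Omega)+\mathrm{tr}\{\Lambda(\Gamma-\Omega)\}.$$
Its infimum is $2F_n(\Omega)$ if $\mathrm{tr}\,\Omega\le R^2$ and $\Omega\preceq\Gamma$, and is $-\infty$ otherwise. Strong duality proves the claim. We denote a maximizer by $\widehat\Omega$.

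(2) The map $(\omega,\nu,\Lambda)\mapsto(t\omega,\nu/t,\Lambda/t)$ preserves feasibility. Optimizing over $t>0$ shows that, at a minimizer,
$$n^{-1}\sum_i\omega_i=\nu R^2+\mathrm{tr}(\Gamma\Lambda)=\widehat\rho>0.\tag{A.1}$$
Let $\Pi$ be the orthogonal projection onto the span of the DC basis. Since $(\widehat\rho/R^2)\Pi\preceq\Lambda$, (A.1) gives $\mathrm{tr}(\Pi\Gamma)\le R^2$. By the Cauchy–Schwarz inequality,
$$K^2\le\mathrm{tr}(\Pi\Gamma)\,\mathrm{tr}(\Pi\Gamma^{-1})\le\mathrm{tr}\,S/\gamma+K.$$
This proves (2).

(3) The error is $h=\widehat\theta-\theta=\Pi\xi-(I-\Pi)\theta$. The two terms are orthogonal, so Lemma A.2 gives $\mathrm E(\|h\|^2\mid\mathcal D)\le2R^2$. The Cauchy–Schwarz inequality and the constraint in (2.2) give
$$(\mathbb P_n|\langle h,W\rangle|)^2\le\widehat\rho\,\langle h,(\nu I+\Lambda)h\rangle.$$
Since $\Pi$ commutes with $\Lambda$, the quadratic form has no cross term. The term from $\Pi\xi$ has conditional mean at most $\nu\,\mathrm{tr}(\Pi\Gamma)+\mathrm{tr}(\Lambda\Gamma)\le\widehat\rho$. The term from $(I-\Pi)\theta$ is at most $(\nu+\widehat\rho/R^2)R^2\le2\widehat\rho$.

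Finally, $P|\langle h,W\rangle|\le\mathbb P_n|\langle h,W\rangle|+\|h\|\Delta$, and $\Delta$ is $\mathcal D$-measurable. Therefore
$$\mathrm E(P|\langle h,W\rangle|\mid\mathcal D)\le\sqrt3\,\widehat\rho+\sqrt2\,R\Delta.$$
Lemma A.1 completes the proof. ∎

## B. Proof of the regret characterization

Put $L=1+\kappa^2/\gamma$. For bounded covariates, a comparison like the following appears in Pathak et al. (2024).

**Lemma B.1.** *Under (A3), $\mathrm E\Gamma\preceq\sigma^2L(n\Sigma_a+L\gamma I)^{-1}$.*

*Proof.* For $x\in\mathcal H$,
$$\langle x,(S+\gamma I)^{-1}x\rangle=\min_{c\in\mathbb R^n}\Big\{\sum_ic_i^2+\gamma^{-1}\Big\|x-\sum_ic_iU_i\Big\|^2\Big\}.$$
Take $c_i=\langle y,U_i\rangle$ with $y=(n\Sigma_a+L\gamma I)^{-1}x$, so that $x-n\Sigma_ay=L\gamma y$. By independence and (A3), the expression in braces has mean at most
$$n\langle y,\Sigma_ay\rangle+\gamma^{-1}\{L^2\gamma^2\|y\|^2+n\kappa^2\langle y,\Sigma_ay\rangle\}=L\langle x,y\rangle.\qquad∎$$

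**Proof of Theorem 2.** *Lower bound.* Let $\Omega$ be feasible in (4.1) for arm $a$, and put $t=1/5$. Take $\theta_{1-a}=0$, $\theta_a\sim N(0,t^2\Omega)$, and $N(0,\sigma^2)$ errors. For each $w$, the effect $\tau(w)$ is centered Gaussian with standard deviation $t\|\Omega^{1/2}w\|$.

Let $\bar\tau(w)$ be its posterior mean. Given $\mathcal D$, the outcome vector has covariance at least $\sigma^2I$. So $\bar\tau(w)$ is conditionally centered Gaussian, with variance at most $t^4\sigma^{-2}\sum_i\langle w,\Omega U_i\rangle^2$. The mean of this bound is
$$t^4\sigma^{-2}n\langle w,\Omega\Sigma_a\Omega w\rangle\le t^4\|\Omega^{1/2}w\|^2,$$
because $\Omega^{1/2}\Sigma_a\Omega^{1/2}$ and $\Sigma_a^{1/2}\Omega\Sigma_a^{1/2}$ have the same norm. Since $\mathrm E\{N(0,1)_+\}>0.398$, every procedure has Bayes regret at least
$$P\{\mathrm E\,\tau(W)_+-\mathrm E\,\bar\tau(W)_+\}\ge0.398\,(t-t^2)F(\Omega).$$

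It remains to remove the coefficients outside the ball. We have $\Pr(\|\theta_a\|>R)\le\mathrm E\|\theta_a\|^4/R^4\le3t^4$. The regret never exceeds $P|\tau|$. By the Cauchy–Schwarz inequality, these coefficients contribute at most $\sqrt3\,t^3F(\Omega)$. The bound follows from $0.398(t-t^2)-\sqrt3\,t^3>1/21$.

*Upper bound.* Since $\widehat\Omega\preceq\Gamma$ and $\mathrm{tr}\,\widehat\Omega\le R^2$, Lemma B.1 shows that $L^{-1}\mathrm E\widehat\Omega$ is feasible in (4.1). Minkowski's integral inequality gives
$$\|F(\widehat\Omega)\|_2\le F(\mathrm E\widehat\Omega)\le\sqrt L\,\rho_n(P).$$
For $n\ge\gamma$ the operator $(\sigma^2/n)\,e\otimes e$ is feasible, so
$$\rho_n(P)\ge\sigma/\sqrt n.\tag{B.1}$$
In particular, $\kappa R/\sqrt n\le\sqrt L\,\rho_n(P)$. Lemma A.1 now gives
$$\|\widehat\rho\|_2\le6.04\sqrt L\,\rho_n(P).\tag{B.2}$$
Combine (3.1), Theorem 1(3) and (B.2), and note that $2(6.04\sqrt3+4\sqrt2)<33$. ∎

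**Proof of Corollary 1.** Suppose a unit vector $h$ lies in one kernel but not the other. Then $R^2h\otimes h$ is feasible for every $n$, and $F(R^2h\otimes h)>0$.

If the kernels agree, $W$ is almost surely orthogonal to them. Let $E_\lambda$ project onto the eigenspaces of $\Sigma_a$ with eigenvalues above $\lambda>0$. Every $\Omega$ feasible for arm $a$ satisfies
$$F(\Omega)\le\sigma\kappa(n\lambda)^{-1/2}+R\,P\|(I-E_\lambda)W\|.$$
Let $n\to\infty$ and then $\lambda\to0$. ∎

## C. Proof of Theorem 3

All constants in this section are absolute.

### C.1. Upper bound

Let $P\in\mathcal P_n(\rho)$ and $\kappa=\sqrt5$. Theorem 2, (B.2) and Lemma A.1 show that $\|\widehat\rho\|_2$, $\|\Delta\|_2$ and $\|\Delta'\|_2$ are $O(\rho)$. Put $\lambda=\rho n^{-1/4}$. Let $\Pi$ now project onto the eigenspaces of $S/n$ with eigenvalues above $\lambda$. The error is $\Pi\xi-h$, where $h=(I-\Pi)\theta$.

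In a balanced trial,
$$P|\langle h,W\rangle|=2P|\langle h,U\rangle|\le2\sqrt\lambda+2\Delta'.$$

For the other term, let $H=\Pi\Gamma\Pi\preceq\Gamma$ and $t=\mathrm{tr}\,H$. Theorem 1(1), applied to $H/\max(1,t)$, gives $F_n(H)\le\widehat\rho\max(1,\sqrt t)$. Since $H\preceq(n\lambda)^{-1}I$,
$$\lambda t\le\mathbb P_n\|H^{1/2}U\|^2\le\kappa(n\lambda)^{-1/2}F_n(H).$$
Together these give $\max(1,\sqrt t)\le1+\kappa\widehat\rho\,n^{-1/2}\lambda^{-3/2}$. By Lemma A.2,
$$\mathrm E(P|\langle\Pi\xi,W\rangle|\mid\mathcal D)\le F_n(H)+\sqrt t\,\Delta\le(\widehat\rho+\Delta)(1+\kappa\widehat\rho\,n^{-1/2}\lambda^{-3/2}).$$
The regret is therefore $O(\sqrt\lambda+\rho+\rho^2n^{-1/2}\lambda^{-3/2})$. This is $O(\sqrt\lambda)$, since $\rho\le\sqrt\lambda$ and $\rho^2n^{-1/2}=\lambda^2$. ∎

### C.2. The hard designs

Let $\eta\le1/10$ be a small constant, fixed below, and put $C_0=\eta^{-2}$. Set
$$d=\lceil\sqrt n\rceil,\qquad r=\eta\rho n^{1/4},\qquad w=\eta r,\qquad k=nw,\qquad N=w\sqrt n.$$
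Then $r^2\le w$ and $n^{-1/4}\le w\le1/100$. Consequently,
$$N\ge n^{1/4},\qquad k/d\asymp N,\qquad d^2/k\le4N,\qquad N=o(k).\tag{C.1}$$

Identify a fixed subspace of $L_2(\mathcal V,\mu)$ with $\mathbb R^d$. Each patient has one of four types, which determines two variances $(u,u')$.

| Type | Probability | $u$ | $u'$ |
|---|---|---|---|
| 0 | $p_0=1-3w(2-r^2)$ | $r^2$ | $r^2+w/p_0$ |
| 1 | $w$ | $1$ | $1$ |
| 2 | $2w(2-r^2)$ | $1$ | $1/2$ |
| 3 | $w(1-r^2)$ | $2$ | $3$ |

Direct calculation gives $p_0\ge0.94$ and
$$\mathrm E(u'-u)=\mathrm E\{u(u'-u)\}=0,\qquad\mathrm E(u'+u^2+u'^2)=O(w),\qquad\mathrm E\sqrt u\le2r.\tag{C.2}$$

For a unit vector $v\in\mathbb R^d$, *model $v$* is the following balanced trial. Given the type,
$$Z\sim N\big(0,\ d^{-1}\{u(I-vv^\top)+u'vv^\top\}\big),\qquad Y=A\langle v,Z\rangle+\varepsilon,$$
with independent $\varepsilon\sim N(0,1)$. In the *null model*, $u'$ is replaced by $u$ and $Y=\varepsilon$. The null model does not depend on $v$.

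Let $P_v$ be the design of model $v$ after $Z$ is replaced by $0$ whenever $\|Z\|>2$. That event has probability at most $\Pr(\chi_d^2>4d/3)\le e^{-cd}$. So the modification changes probabilities involving $n+1$ patients by $o(1)$.

**Lemma C.1.** *If $\eta$ is small enough, then $P_v\in\mathcal P_n(\rho)$.*

*Proof.* Write $W=e+\langle v,Z\rangle v+Z^\perp$, and let $\Omega$ be feasible in (4.1). By symmetry, $e$ and $v$ are eigenvectors of $\Sigma_a$. The last constraint in (4.1) then shows that each of the first two terms contributes at most $\sqrt{2/n}$ to $F(\Omega)$.

The law of $Z^\perp$ is rotation invariant on $v^\perp$, and $\mathrm{tr}\,\Omega\le1$. So the third term contributes at most $P_v\|Z^\perp\|/\sqrt{d-1}\le2r/\sqrt d$. Thus $\rho_n(P_v)\le3\eta\rho$, and Theorem 2 applies. ∎

### C.3. The information in the sample covariances

Let $\mathsf Q_v$ and $\mathsf Q_*$ be the laws of $T$ in model $v$ and in the null model.

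**Lemma C.2.** *There is $C_1\ge1$, not depending on $\eta$, such that for all large $n$ and all $v$,*
$$\mathsf Q_v\{\log(d\mathsf Q_v/d\mathsf Q_*)\le C_1N\}\ge0.95.$$

*Proof.* We use two elementary facts about equivalent laws $Q$ and $Q'$. First, for every event $E$,
$$Q(E)\le\frac{\mathrm{KL}(Q\|Q')+\log2}{\log\{1/Q'(E)\}}.\tag{C.3}$$
Taking $E=\{\log(dQ/dQ')>x\}$ shows that a divergence of $O(N)$ bounds the log likelihood ratio above by $O_P(N)$ under $Q$. Second, let $\ell$ be the likelihood ratio of a statistic and $\ell'$ that of a function of it. Then $\mathrm E_Q(\ell'/\ell)\le1$, so $\log\ell'\le\log\ell+O_P(1)$.

Below, $O_P$ refers to model $v$ and is uniform in $v$, $\eta$ and $\rho$.

*Step 1: conditioning.* Let $\mathcal G$ be generated by the treatments, the types and the vectors $Z_i^\perp$. These have the same law in both models. Put
$$x_i=(1,\sqrt d\,Z_i^\perp)\in\mathbb R\oplus v^\perp\cong\mathbb R^d,\qquad c_i=\sqrt d\,\langle v,Z_i\rangle.$$
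Given $\mathcal G$, the $c_i$ are independent centered Gaussians. Their variances are $u_i'$ in model $v$ and $u_i$ in the null model.

Fix an arm, and let sums run over its patients. The matrix $S_a$ is determined by $\mathcal G$ together with
$$y=\sum c_ix_i,\qquad s=\sum c_i^2.$$
Put $M=\sum u_ix_ix_i^\top$ and $M'=\sum u_i'x_ix_i^\top$. With probability arbitrarily close to one, for large $C$ and $n$, the following hold.

- (a) The arm has between $k/4$ and $k$ patients of type 1, and $\sum_{\text{type }1}x_ix_i^\top\succeq(k/8)I$.
- (b) $\|M'-M\|_F^2\le Ckd^2$.
- (c) $|\sum(u_i'-u_i)|\le C\sqrt k$ and $\sum(u_i^2+u_i'^2)\le Ck$.

For (a), the count $k_1$ is binomial with mean $k/2$. After multiplication by random signs, the type 1 vectors $x_i$ are centered, isotropic and sub-Gaussian. The matrix they form has smallest singular value at least $\sqrt{k_1}-C\sqrt d$ with probability $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1), and $k/d\to\infty$.

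Statements (b) and (c) follow from Markov's inequality and (C.2). In particular, the two identities in (C.2) say that $\mathrm E\{(u'-u)xx^\top\}=0$. Hence
$$\mathrm E\|M'-M\|_F^2\le n\,\mathrm E\{(u'-u)^2\|x\|^4\}=O(kd^2).$$
In Steps 2 and 3 we condition on $\mathcal G$ and assume (a)–(c).

*Step 2: the vector $y$.* Its laws in the two models are $N(0,M')$ and $N(0,M)$. By (a), $M,M'\succeq(k/8)I$. The sum of the two Kullback–Leibler divergences between these laws is
$$\tfrac12\mathrm{tr}\{M^{-1}(M'-M)M'^{-1}(M'-M)\}\le32k^{-2}\|M'-M\|_F^2=O(N),\tag{C.4}$$
by (b) and (C.1). So the log likelihood ratio of $y$ is at most $O_P(N)$.

*Step 3: the scalar $s$, given $y$.* Consider the vectors supported on the type 1 patients and annihilated by the linear map $(c_i)\mapsto y$. They form a space of dimension $m=k_1-d\asymp k$. Projecting $(c_i)$ onto this space gives $s=\chi+s'$. In both models, $\chi\sim\chi_m^2$ is independent of $(y,s')$. The conditional density of $s$ given $y$ is therefore at most $1$ in model $v$.

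We bound it from below in the null model. Let $t=B\sqrt{kN}$ for a large constant $B$, so that $t=o(k)$. Let $E$ be the event $|s'-(\sum u_i-m)|>t$. Bernstein's inequality for $s$ and for $\chi$, together with (c), gives $\Pr_*(E)\le4e^{-cB^2N}$. The set
$$\mathcal B=\{y:\Pr\nolimits_*(E\mid y)>1/2\}$$
thus has null probability at most $8e^{-cB^2N}$. By (C.3) and (C.4), its probability in model $v$ is $O(B^{-2})$. Also, (c) and Chebyshev's inequality give $|s-\sum u_i|\le t$ with probability $1-o(1)$ in model $v$.

Suppose that $y\notin\mathcal B$ and $|s-\sum u_i|\le t$. The null conditional density at $s$ is then at least half the minimum of the $\chi^2_m$ density on $[m-2t,m+2t]$. By Stirling's formula this is at least $ck^{-1/2}e^{-CB^2N}$. Since $\log k=O(N)$, the conditional log likelihood ratio is at most $O_P(N)$.

*Step 4: both arms and the outcomes.* The arms are independent given $\mathcal G$. The chain rule and the second fact above bound the log likelihood ratio of $(S_0,S_1)$ by $O_P(N)$.

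When $Y=\varepsilon$, rotation invariance shows that the conditional law of $T$ given all the $(W_i,A_i)$ depends only on $(S_0,S_1)$. Adding such outcomes therefore leaves the likelihood ratio unchanged. Passing to $Y=A\langle v,Z\rangle+\varepsilon$ multiplies it by
$$\exp\sum_{i=1}^nA_i\{Y_i\langle v,Z_i\rangle-\langle v,Z_i\rangle^2/2\},$$
which is a function of $T$. The divergence for this last change is $n\,\mathrm Eu'/(4d)=O(N)$. Thus $\log(d\mathsf Q_v/d\mathsf Q_*)\le O_P(N)$. ∎

### C.4. Lower bound

We use the Gaussian strong data processing inequality. If $g,\xi\sim N(0,I_d)$ and $\xi$ is independent of $(g,T')$, then mutual information satisfies
$$I(T';\xi+tg)\le\frac{t^2}{1+t^2}\,I(T';g).\tag{C.5}$$
This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup (Gross, 1975), applied to the posterior of $g$. Hadar et al. (2019) use such inequalities for communication lower bounds.

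Draw $g\sim N(0,I_d)$ and set $v=g/\|g\|$. Given $g$, let $T'$ have the law $\mathsf Q_v$ conditioned on the event in Lemma C.2. Replacing $T$ by $T'$ changes probabilities by at most $0.05$. The density of $T'$ relative to $\mathsf Q_*$ is at most $e^{C_1N}/0.95$. Hence $I(T';g)\le2C_1N$.

A new patient of type 0 can be represented as
$$\sqrt d\,Z/r=\xi+b\zeta v,\qquad\tau=rd^{-1/2}(\langle\xi,v\rangle+b\zeta),\qquad b^2=\frac{w}{p_0r^2}\ge1,$$
where $\xi\sim N(0,I_d)$ and $\zeta\sim N(0,1)$ are independent of each other and of $(g,T')$. Write $\zeta v=\zeta'g/\sqrt d$, so that $\zeta'$ has the sign of $\zeta$. Since $\|g\|^2/d\to1$ in probability, we may treat $\zeta'$ as an independent standard Gaussian at a total variation cost of $o(1)$.

Given $\zeta'=z$, (C.5) gives
$$I(T';Z\mid\zeta'=z)\le2C_1Nb^2z^2/d\le2C_1\eta^2z^2/p_0.$$
By Pinsker's inequality, the conditional law of $(T',Z)$ is within $2\eta\sqrt{C_1}\,|z|$ of the product of its marginals. That product is the same for $z$ and $-z$. So any decision based on $(T,Z)$ equals $1\{\zeta>0\}$ with probability at most
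$$0.5+0.05+2\eta\sqrt{C_1}+o(1).$$
Fix $\eta$ so small that Lemma C.1 holds and this probability is at most $0.6$ for large $n$.

Since $b\ge1$, the signs of $\tau$ and $\zeta$ differ with probability at most $1/4$. The decision is thus wrong with probability at least $0.15$. Moreover, $\tau$ is centered Gaussian with variance at least $w/d$, so $\Pr(|\tau|\le0.1\sqrt{w/d})\le0.08$.

Allowing for the other types and for the truncation, a new patient loses at least $0.1\sqrt{w/d}$ with probability at least $0.07p_0-o(1)$. This holds on average over $v$, and hence for some $v$. Finally, $\sqrt{w/d}\ge\eta\,n^{-1/8}\rho^{1/2}/\sqrt2$. ∎

## D. Proof of Theorem 4

### D.1. Upper bound

Here constants depend on $(\kappa,R,\sigma,p)$, and we write $\rho_n=\rho_n(P)$. Positivity gives
$$F(\Omega)\le p^{-1}P\|\Omega^{1/2}U\|.\tag{D.1}$$
For $\Omega$ feasible in (4.1), the operator $\Sigma_a^{1/2}\Omega^{1/2}$ has operator norm at most $\sigma/\sqrt n$ and trace norm at most $\kappa R$. Hence $P\|\Omega^{1/2}U\|^2\le\sigma\kappa R/\sqrt n$. With (B.1) and (D.1), this gives
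$$n^{-1/2}\lesssim\rho_n\lesssim n^{-1/4}.\tag{D.2}$$

Fix an integer $K\ge1$. If $0\preceq\Omega'\preceq\widehat\Omega$ has rank at most $K$, then
$$\mathbb P_n\|\Omega'^{1/2}U\|^2=n^{-1}\mathrm{tr}(S^{1/2}\Omega'S^{1/2})\le\sigma^2K/n.$$
By (D.1) and Lemma A.1,
$$F(\Omega')\lesssim\sqrt{K/n}+\Delta'.\tag{D.3}$$

Let $\Omega_1$ consist of the leading $K$ spectral components of $\widehat\Omega$. The remainder $B=\widehat\Omega-\Omega_1$ satisfies $B\preceq(R^2/K)I$. So $B^{1/2}\Sigma_aB^{1/2}$ has trace at most $\kappa^2R^2/K$. Let $E$ project onto its leading $K$ eigenvectors, and put
$$\Omega_2=B^{1/2}EB^{1/2},\qquad\Omega_3=B^{1/2}(I-E)B^{1/2}.$$
Then $\Sigma_a^{1/2}\Omega_3\Sigma_a^{1/2}\preceq(\kappa R/K)^2I$. Rescaling $\Omega_3$ to be feasible in (4.1) gives $F(\Omega_3)\lesssim\rho_n(1+\sqrt n/K)$.

The function $F$ is subadditive, and (D.3) applies to $\Omega_1$ and $\Omega_2$. With Lemma A.1,
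$$\mathrm E\widehat\rho\lesssim\sqrt{K/n}+\rho_n+\rho_n\sqrt n/K.$$
Take $K=\lceil(n\rho_n)^{2/3}\rceil$. By (D.2), the right side and $n^{-1/2}$ are both $O(n^{-1/6}\rho_n^{1/3})$. Theorem 1(3), (3.1) and $\rho_n\le21\mathcal R_n^*(P)$ finish the proof. ∎

### D.2. Lower bound

The difficulty of telling useful from misleading data sources also drives the impossibility result of Hanneke and Kpotufe (2022) for multitask classification. We use the following construction. Put
$$m=\lceil8\log n\rceil,\qquad K=\lfloor(n\rho/32)^{2/3}/m\rfloor,\qquad w=mK/n,\qquad\delta=K/\sqrt n.$$
Then $K\to\infty$, $w\to0$ and $\delta\le1$. Choose orthonormal images $e_k$ and $f_{k\ell j}$, for $k\le K$, $\ell\in\{-1,1\}$ and $j\le n^2$.

A design is indexed by signs $s_1,\dots,s_K$ and by sets $\mathcal J_k\subset\{1,\dots,n^2\}$ of size $m^2$. For each patient, draw $k$ and $\ell$ uniformly. Draw $j$ uniformly from $\{1,\dots,n^2\}$ if $\ell=s_k$, and from $\mathcal J_k$ otherwise. Then set
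$$Z=\begin{cases}0&\text{with probability }1/2,\\ \delta e_k&\text{with probability }1/2-w,\\ w^{-1/2}(e_k/m+f_{k\ell j})&\text{with probability }w.\end{cases}$$
Call patients of the last kind *rare*. Treatment is randomized with probability $1/2$, and $P\|Z\|^2\le3$.

*The benchmark is small.* Suppose the design is known, and fix an arm. Estimate the intercept by the mean outcome of the patients with $Z=0$, or by $0$ if there are none. The mean absolute error is $O(n^{-1/2})$.

Estimate $\langle\theta,e_k\rangle$ by $m\sqrt w\,Y_i$, where $i$ is the first rare patient in the arm with labels $(k,s_k)$. If there is none, which has probability at most $e^{-m/4}\le n^{-2}$, use $0$. We have
$$m\sqrt w\,Y_i=\langle\theta,e_k\rangle+m\langle\theta,f_{k,s_k,j}\rangle+m\sqrt w\,(\langle\theta,e\rangle+\varepsilon_i).$$
Here $j$ is uniform on $n^2$ values. So the mean absolute error is at most $m/n+2m\sqrt w+n^{-2}\le4m\sqrt w$. These coordinates contribute to (3.1), per arm, at most
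$$4m\sqrt w\,(\delta+\sqrt w/m)\le8(mK)^{3/2}/n\le\rho/4.$$

Estimate all other coordinates by $0$. Each label $(k,\ell,j)$ has probability at most $1/(Km^2)$, so these contribute at most $\sqrt w/(m\sqrt K)\le n^{-1/2}$. Summing over both arms gives $\mathcal R_n^*(P)\le\rho/2+O(n^{-1/2})$. This is at most $\rho$ when $C_0$ is large.

*Every procedure fails on some design.* Draw the signs and the sets independently and uniformly. Take standard Gaussian errors, $\theta_0=0$, $h=(5K)^{-1/2}$ and
$$\theta_1=h\sum_{k=1}^Ks_k\Big(e_k-\frac2m\sum_{j\in\mathcal J_k}f_{k,-s_k,j}\Big).$$
Then $\|\theta_1\|=1$. A treated rare patient with labels $(k,\ell,j)$ has mean outcome $\ell h/(m\sqrt w)$, whatever the value of $s_k$.

Fix $k$, condition on the other signs and sets, and average over $\mathcal J_k$. The number $N_k$ of rare patients with labels $(k,-s_k)$ is binomial with mean $m/2$. When their indices $j$ are distinct, they form a uniform tuple of distinct elements of $\{1,\dots,n^2\}$. We may therefore replace these indices by independent uniform ones, keeping the outcomes, at a total variation cost of at most
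$$m^{-2}\,\mathrm E\binom{N_k}2\le\frac18.$$

After this replacement, the laws for $s_k=1$ and $s_k=-1$ differ only in the outcomes of treated patients with $Z=\delta e_k$. Their Kullback–Leibler divergence is at most $\{n/(4K)\}\,2\delta^2h^2=1/10$. By Pinsker's inequality, the two original laws are within $1/8+1/8+\sqrt{1/20}<1/2$ in total variation.

The optimal treatment at $Z=\delta e_k$ is determined by $s_k$. So every procedure errs there with probability at least $1/4$, and each error costs $\delta h$. The average regret is at least
$$\tfrac14\big(\tfrac12-w\big)\delta h\asymp\sqrt{K/n}\asymp n^{-1/6}\rho^{1/3}/\sqrt{\log n}.$$
Some design in the family has at least this regret. ∎

## References

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics*, 18.

Ciarleglio, A., Petkova, E., Ogden, R. T., and Tarpey, T. (2015). Treatment decisions based on scalar and functional baseline covariates. *Biometrics*, 71.

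Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC*.

Hanneke, S., and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50.

Juditsky, A., and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 1.

Laber, E. B., and Staicu, A.-M. (2018). Functional feature construction for individualized treatment regimes. *Journal of the American Statistical Association*, 113.

Ledoux, M., and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.

Li, G., Ma, C., and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

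Li, X., Hoch, M., and Kosorok, M. R. (2025). Linear regression using principal components from general Hilbert-space-valued covariates. arXiv:2504.16780.

Li, X., and Kosorok, M. R. (2023). Functional individualized treatment regimes with imaging features. arXiv:2304.13003.

Liu, Y., Zhang, H., Chen, Q., and Fang, C. (2025). Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72.

McKeague, I. W., and Qian, M. (2014). Estimation of treatment policies based on functional predictors. *Statistica Sinica*, 24.

Pathak, R., Wainwright, M. J., and Xiao, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52.

Qian, M., and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39.

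Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
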